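# A short proof of the asymptotic optimality of automatic data sharpening

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Lee (2009) tune three data-sharpening regression estimators by unbiased risk estimation and show that the selected estimator is asymptotically as good as the best one on the grid. We give a short, self-contained proof. Their assumptions are kept: bounded smoother matrices, a summability condition of order $m$ on the risks, and $4m$ error moments. The proof rests on showing that a single quadratic polynomial in the errors is positive with high probability, and it needs only Taylor's formula and the inequalities of Hölder and Markov. It covers every real $m\ge1$, and $0<m<1$ when the errors have a fourth moment. An example with a heavy-tailed kernel and an uneven design shows that for $m<1$ the stated assumptions alone do not suffice.

## 1. Introduction

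Data sharpening perturbs the observations before smoothing them, in order to reduce bias. Choi et al. (2000) applied it to the Nadaraya–Watson estimator. Yao and Lee (2009) added a parameter governing the amount of sharpening, and chose it together with the bandwidths by minimizing an unbiased risk estimate. Their main result (their Theorem 2) is that the loss of the selected estimator, divided by the smallest loss on the grid, tends to 1 in probability.

Their criterion is the $C_L$ statistic of Mallows (1973), and their proof follows Li (1987). It splits the criterion and the loss into four random terms, two linear and two quadratic in the errors, and shows that each is uniformly negligible relative to the risk. Each term is handled by the moment inequalities of Whittle (1960), which in turn rest on symmetrization and Khintchine-type inequalities. Arlot and Bach (2009) give finite-sample results for linear smoothers, but these assume Gaussian errors and so do not cover this theorem.

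In this article we shorten the argument in two ways. First, one estimate replaces the four. Let $L$ be the loss and $D$ the error made by the criterion in estimating it. Optimality amounts to having $t|D|<L$ for all candidates, with $t$ arbitrarily large. This is just the positivity of $L\pm tD$, a quadratic polynomial whose mean is the risk and whose fluctuations are of the order of the square root of the risk. No separate comparison of the loss with the risk is required.

Second, the fluctuation bound is proved directly, by using one elementary martingale inequality twice. The linear, diagonal and off-diagonal terms are treated together. There is no symmetrization or decoupling, and no appeal to the inequalities of Whittle, Burkholder or Rosenthal.

The two lemmas in the proof are known inequalities, which we reprove so that nothing is hidden. Lemma 1, with the best constant, is due to Pinelis (1994) and Rio (2009), and an earlier elementary bound of this kind is in Dharmadhikari et al. (1968). Our Taylor–Hölder step is that of Rio (see also Pleis and Rößler, 2020), but we finish by taking a maximum instead of using a Gronwall-type lemma. Lemma 2 is Whittle's inequality up to constants. Writing a quadratic form as a martingale is a standard device; see Bai and Silverstein (2010, Lemma B.26) and Ziemann (2025). Our contributions are the reduction to one positivity statement, the short route from Taylor's formula to the theorem, and the example in Section 5.

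One point about the statement needs care. Yao and Lee allow a positive exponent $m$, but they apply Whittle's inequalities to moments of order $2m$, which requires $m\ge1$. We prove the theorem for all $m\ge1$, and for $m<1$ with a finite fourth moment. We also show that for each $m<1$ the statement is false without an extra assumption.

Sections 2 and 3 recall the estimators and the selection rule. Section 4 states the results, Section 5 treats $m<1$, and Section 6 concludes. All proofs are in Appendix A.

## 2. Data-sharpening estimators

We condition throughout on the design points $X_1,\dots,X_n$. The model is
$$
\boldsymbol Y=\boldsymbol g+\boldsymbol\epsilon,\qquad \boldsymbol g=(g(X_1),\dots,g(X_n))^T,\qquad \boldsymbol\epsilon=(\varepsilon_1,\dots,\varepsilon_n)^T,
$$
where the errors are i.i.d. with mean zero and variance $\sigma^2$. We take $\sigma>0$, since for $\sigma=0$ the criterion below equals the loss.

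Let $K$ be a nonnegative kernel and $h_x,h_y$ bandwidths. The sharpened design points are
$$
\widehat X_i=\frac{\sum_jK\{(X_j-X_i)/h_x\}X_j}{\sum_jK\{(X_j-X_i)/h_x\}}.
$$
Define matrices $W$ and $\widetilde W$ by
$$
W_{ij}=\frac{K\{(X_j-X_i)/h_y\}}{\sum_lK\{(X_l-X_i)/h_y\}},\qquad
\widetilde W_{ij}=\frac{K\{(\widehat X_j-X_i)/h_y\}}{\sum_lK\{(\widehat X_l-X_i)/h_y\}},
$$
all denominators being assumed nonzero. For a sharpening parameter $0\le\alpha\le1$, the $X$-only, $Y$-only and $X$-and-$Y$ estimators of $\boldsymbol g$ are $M\boldsymbol Y$, where $M$ is, respectively,
$$
\widetilde W,\qquad (1+\alpha)W-\alpha W^2,\qquad (1+\alpha)\widetilde W-\alpha\widetilde WW. \tag{1}
$$
In each case a finite grid of tuning parameters gives a finite family $\mathcal M_n$ of nonrandom $n\times n$ matrices, one for each grid point. Nothing else about (1) is needed for the optimality proof.

## 3. Automatic parameter selection

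Write $\|\cdot\|$ for the Euclidean norm, $\|M\|_F$ for the Frobenius norm, and $\lambda_M$ for the largest singular value of $M$. For a random variable $Z$, put $\|Z\|_p=(E|Z|^p)^{1/p}$.

With $\boldsymbol b=\boldsymbol g-M\boldsymbol g$, the loss, risk and criterion are
$$
\begin{aligned}
L(M)&=\|\boldsymbol g-M\boldsymbol Y\|^2=\|\boldsymbol b-M\boldsymbol\epsilon\|^2,\\
R(M)&=EL(M)=\|\boldsymbol b\|^2+\sigma^2\|M\|_F^2,\\
C(M)&=\|\boldsymbol Y-M\boldsymbol Y\|^2+2\sigma^2\operatorname{tr}M.
\end{aligned}
$$
These are $n$ times the quantities used by Yao and Lee. In particular, for the matrices (1), $C/n$ gives their criteria (15)–(17). Let $\widehat M$ be any minimizer of $C$ over $\mathcal M_n$.

Since $\boldsymbol Y-M\boldsymbol Y=\boldsymbol\epsilon+(\boldsymbol b-M\boldsymbol\epsilon)$, we have
$$
C(M)=\|\boldsymbol\epsilon\|^2+L(M)+D(M),\qquad
D(M)=2\boldsymbol\epsilon^T(\boldsymbol b-M\boldsymbol\epsilon)+2\sigma^2\operatorname{tr}M. \tag{2}
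$$
Thus $\widehat M$ minimizes $L+D$. Also $ED(M)=0$, because $E\boldsymbol\epsilon^TM\boldsymbol\epsilon=\sigma^2\operatorname{tr}M$.

## 4. Theoretical properties

The selection rule is *asymptotically optimal* if
$$
\frac{L(\widehat M)}{\min_{M\in\mathcal M_n}L(M)}\xrightarrow{P}1. \tag{3}
$$
In our notation, the three sets of assumptions of Yao and Lee all read as follows.

(A1) $\limsup_{n\to\infty}\max_{M\in\mathcal M_n}\lambda_M<\infty$.

(A2) $\sum_{M\in\mathcal M_n}R(M)^{-m}\to0$.

(A3) $E|\varepsilon_1|^{4m}<\infty$.

**Theorem 1.** *Let $\sigma^2$ be known, and let each $\mathcal M_n$ be a nonempty finite family of nonrandom $n\times n$ matrices. If* (A1)–(A3) *hold for some real $m\ge1$, then* (3) *holds. It also holds if* (A1) *and* (A2) *hold with $0<m<1$ and $E\varepsilon_1^4<\infty$. In particular, these conclusions apply to all three estimators* (1), *for any sequence of design points along which the assumptions hold.*

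The proof gives a finite-sample bound. Suppose that $m\ge1$, that $\kappa=\|\varepsilon_1\|_{4m}$ is finite, and that all risks are positive. Then for every $t>1$,
$$
P\left\{L(\widehat M)\ge\frac{t+1}{t-1}\min_{\mathcal M_n}L\right\}
\le2\sum_{M\in\mathcal M_n}\left\{\frac{c\,(t+\lambda_M)^2}{R(M)}\right\}^m,
\qquad c=\frac{2^{13}m^4\kappa^4}{\sigma^2}. \tag{4}
$$

For unknown variance, Yao and Lee add a further condition (A4), namely $\max_{\mathcal M_n}\operatorname{tr}M/\{\sqrt n\,R(M)\}\to0$. This already follows from (A2), and can be dropped.

**Corollary 1.** *Under the assumptions of Theorem 1,* (3) *remains true when $\sigma^2$ in the criterion is replaced by any estimate $\hat\sigma^2$, common to all candidates, with $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$.*

For a related result with Gaussian errors, see Arlot and Bach (2009, Theorem 2).

The proofs of (4), Theorem 1 and Corollary 1 use the i.i.d. assumption only through
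$$
E(\varepsilon_k\mid\varepsilon_1,\dots,\varepsilon_{k-1})=0,\qquad
E(\varepsilon_k^2\mid\varepsilon_1,\dots,\varepsilon_{k-1})=\sigma^2,\qquad
\|\varepsilon_k\|_{4m}\le\kappa,
$$
with $m\ge1$. The results therefore extend to dependent errors with these properties. Benhenni et al. (2020) study bandwidth selection for kernel trend estimation under stationary martingale difference errors.

## 5. Exponents below one

The fourth moment cannot be removed from the second assertion of Theorem 1, even for the estimators (1).

**Proposition 1.** *Let $0<m<1$. There are a kernel, a regression function, a sequence of design points in $[0,2]$ and an error distribution with finite variance such that the following holds. For each of the three estimators* (1) *there are two-point grids for which* (A1)–(A3) *hold, both risks grow like a positive power of $n$, and*
$$
\liminf_{n\to\infty}P\Big\{L(\widehat M)>3\min_{\mathcal M_n}L\Big\}>0.
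$$

Yao and Lee suggest taking $m>\delta/\delta'$ when the grid has $O(n^\delta)$ points and the smallest risk $R(M)$ is of order $n^{\delta'}$. The example meets this condition too, since $\delta$ can be arbitrarily small. It uses a heavy-tailed kernel and a very uneven design, both of which their statement permits. We make no claim about $m<1$ under further restrictions on the kernel or the design.

## 6. Conclusion

Under (A1)–(A3) with $m\ge1$, the optimality of automatic data sharpening follows from one tail bound, for the polynomial $L+tD$. The same bound gives a finite-sample inequality and handles a $\sqrt n$-consistent variance estimate with no further condition. For $m<1$ the theorem holds with a finite fourth moment and can fail without it.

## Appendix A. Proofs

**Lemma 1.** *Let $p\ge2$, and let $S_0,\dots,S_n$ be a martingale in $L^p$ with increments $d_k=S_k-S_{k-1}$. Then*
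$$
\|S_n\|_p^2\le\|S_0\|_p^2+p^2\sum_{k=1}^n\|d_k\|_p^2.
$$

**Proof.** Let $s=\max_k\|S_k\|_p$, which we may assume positive. Taylor's formula for $f(x)=|x|^p$ gives
$$
|S_k|^p\le|S_{k-1}|^p+f'(S_{k-1})d_k+\tfrac12p^2\big(|S_{k-1}|^{p-2}+|S_k|^{p-2}\big)d_k^2.
$$
The term $f'(S_{k-1})d_k$ has mean zero, so Hölder's inequality yields
$$
E|S_k|^p\le E|S_{k-1}|^p+p^2s^{p-2}\|d_k\|_p^2.
$$
Summing up to an index at which the maximum is attained, we get $s^p\le s^{p-2}\big(\|S_0\|_p^2+p^2\sum_k\|d_k\|_p^2\big)$. Divide by $s^{p-2}$. $\square$

**Lemma 2.** *Let $p\ge2$ and $\kappa=\|\varepsilon_1\|_{2p}<\infty$. Let $Q=a_0+\boldsymbol a^T\boldsymbol\epsilon+\boldsymbol\epsilon^TB\boldsymbol\epsilon$ have nonrandom coefficients. Then*
$$
\|Q-EQ\|_p^2\le32p^4\kappa^4\sigma^{-2}\big(\|\boldsymbol a\|^2+\sigma^2\|B\|_F^2\big).
$$

**Proof.** Grouping the monomials by their largest index, write
$$
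Q=a_0+\sum_k\varepsilon_k\ell_k,\qquad \ell_k=a_k+\sum_{j\le k}\beta_{kj}\varepsilon_j.
$$
Here $\beta_{kk}=B_{kk}$ and $\beta_{kj}=B_{kj}+B_{jk}$ for $j<k$, so that $\sum_{j\le k}\beta_{kj}^2$, summed over $k$, is at most $2\|B\|_F^2$.

The conditional mean of $\varepsilon_k\ell_k$ given $\varepsilon_1,\dots,\varepsilon_{k-1}$ is the constant $\sigma^2B_{kk}$. Hence $d_k=\varepsilon_k\ell_k-E(\varepsilon_k\ell_k)$ are martingale increments with sum $Q-EQ$. By Cauchy–Schwarz, $\|d_k\|_p\le2\kappa\|\ell_k\|_{2p}$. Apply Lemma 1 to $Q-EQ$ with exponent $p$, and then to each $\ell_k$ with exponent $2p$:
$$
\|Q-EQ\|_p^2\le4p^2\kappa^2\sum_k\|\ell_k\|_{2p}^2
\le4p^2\kappa^2\big(\|\boldsymbol a\|^2+8p^2\kappa^2\|B\|_F^2\big).
$$
The claim follows because $\kappa\ge\sigma$. $\square$

**Proof of Theorem 1.** Let $m\ge1$. For a fixed $M$ and real $t$, the polynomial $Q=L(M)+tD(M)$ has mean $R(M)$. By (2), its coefficients are
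$$
\boldsymbol a=2(tI-M^T)\boldsymbol b,\qquad B=(M^T-2tI)M,
$$
so $\|\boldsymbol a\|^2+\sigma^2\|B\|_F^2\le4(|t|+\lambda_M)^2R(M)$. Markov's inequality and Lemma 2, with $p=2m$, give
$$
P\big\{L(M)+tD(M)\le\tfrac12R(M)\big\}\le\left\{\frac{c\,(|t|+\lambda_M)^2}{R(M)}\right\}^m. \tag{5}
$$

Now fix $t>1$, and sum (5) over $\mathcal M_n$ and over the two values $\pm t$. Outside an event whose probability is at most the right side of (4),
$$
L(M)-t|D(M)|>\tfrac12R(M)\qquad\text{for all }M\in\mathcal M_n. \tag{6}
$$
In particular $t|D|<L$ on $\mathcal M_n$. Since $\widehat M$ minimizes $L+D$, every $M\in\mathcal M_n$ then satisfies
$$
(1-t^{-1})L(\widehat M)<(L+D)(\widehat M)\le(L+D)(M)<(1+t^{-1})L(M). \tag{7}
$$
This proves (4). Its right side tends to zero by (A1) and (A2), and $t$ is arbitrarily large, so (3) follows.

If (A2) holds with $m<1$, then eventually all risks exceed 1, so (A2) also holds with $m=1$. When $E\varepsilon_1^4<\infty$, the case just proved applies. $\square$

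**Proof of Corollary 1.** The new criterion replaces $D$ by $\widehat D=D+2(\hat\sigma^2-\sigma^2)\operatorname{tr}M$. By Cauchy–Schwarz, $|\operatorname{tr}M|\le\sqrt n\,\|M\|_F\le\sqrt{nR(M)}/\sigma$. By (A2), $\min_{\mathcal M_n}R\to\infty$. These two facts imply (A4), and they give
$$
\max_{\mathcal M_n}\frac{|\widehat D-D|}{R}\le\frac{2\sqrt n\,|\hat\sigma^2-\sigma^2|}{\sigma\sqrt{\min_{\mathcal M_n}R}}\xrightarrow{P}0.
$$
Together with (6), this shows that $t|\widehat D|<L$ on $\mathcal M_n$ with probability tending to one. Now use (7) with $\widehat D$ in place of $D$. $\square$

**Proof of Proposition 1.** This proof is not needed for Theorem 1 or Corollary 1.

*Construction.* Choose $q$ and $\gamma$ with $\max(2,4m)<q<4$ and $1-2/q<\gamma<1/2$. Let the errors be symmetric with $P(|\varepsilon_1|>x)=x^{-q}$ for $x\ge1$. Their variance is finite and (A3) holds. Take $g=0$, $\alpha=0$ and $K(x)=\{\pi(1+x^2)\}^{-1}$.

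Put $X_j=1+1/i$ if $j=i^8$ for a positive integer $i$, and $X_j=0$ otherwise. Let $J$ be the set of eighth powers in $\{1,\dots,n\}$, let $k=|J|=\lfloor n^{1/8}\rfloor$, and let $\Pi$ be the coordinate projection onto $J$. For large $n$, the two candidates $M_1$ and $M_2$ correspond to $u=k^{-\gamma}$ and $u=2k^{-\gamma}$, through
$$
h_y^2=\frac{u^{-1}-1}{n-k}=O(k^{-7}).
$$

*Form of the smoothers.* We claim that both candidates satisfy
$$
M=u\Pi+N,\qquad \|N\|_F=O(1),\qquad \sum_j|N_{jj}|=O(1). \tag{8}
$$
First take $M=W$. Before normalization, two points at distance $x$ have weight $h_y^2/(h_y^2+x^2)$. There are three kinds of entries.

- In any row, the $n-k$ entries with column outside $J$ are equal, and in a row outside $J$ they are the largest. So all entries outside $J\times J$ are at most $1/(n-k)$.
- The points indexed by $J$ are at least $k^{-2}$ apart. So the off-diagonal weights and entries in $J\times J$ are at most $h_y^2k^4=O(k^{-3})$.
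- For $j=i^8\in J$, uniformly in $i$,
$$
\frac{u}{W_{jj}}=u+\frac{1-u}{h_y^2+(1+1/i)^2}+O(k^{-2})=1+O(1/i),
$$
and this quantity is at least $1/5$. So $\sum_{j\in J}|W_{jj}-u|=O(u\log k)=o(1)$.

These bounds give (8) for the $Y$-only estimator. For the other two estimators $M=\widetilde W$. For fixed $n$, as $h_x\to0$ we have $\widehat X_i\to X_i$ and hence $\widetilde W\to W$. Choosing $h_x$ so that $\sum_{i,j}|\widetilde W_{ij}-W_{ij}|\le1$ for both values of $h_y$ preserves (8).

*Failure of optimality.* By (8), (A1) holds and $R(M)\sim\sigma^2u^2k$. This is of order $k^{1-2\gamma}$, a positive power of $n$, so (A2) holds. Since $\|N\boldsymbol\epsilon\|=O_P(1)$, the law of large numbers gives $L(M)=\sigma^2u^2k\{1+o_P(1)\}$. Therefore $L(M_2)/L(M_1)\to4$ in probability.

Next, $\boldsymbol\epsilon^TN\boldsymbol\epsilon-\sigma^2\operatorname{tr}N=O_P(1)$. Indeed, its diagonal part has absolute mean at most $2\sigma^2\sum_j|N_{jj}|$, and its off-diagonal part has second moment at most $2\sigma^4\|N\|_F^2$. With $T=\sum_{j\in J}(\varepsilon_j^2-\sigma^2)$, we thus have $D(M)=-2uT+O_P(1)$. As $1-2\gamma<2/q-\gamma$,
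$$
C(M_2)-C(M_1)=-2k^{-\gamma}T+O_P(k^{1-2\gamma})=-2k^{2/q-\gamma}\{k^{-2/q}T+o_P(1)\}.
$$

We use the classical stable limit theorem (Feller, 1971, Section XVII.5). If $\xi_i$ are i.i.d. with $P(\xi_i>x)=x^{-\nu}$ for $x\ge1$, where $1<\nu<2$, then $k^{-1/\nu}\sum_{i\le k}(\xi_i-E\xi_i)$ converges in distribution to a nondegenerate variable $Z$ with mean zero. Applied to the $\varepsilon_j^2$ with $\nu=q/2$, it gives
$$
\liminf_{n\to\infty}P\{C(M_2)<C(M_1)\}\ge P(Z>0)>0.
$$
On this event the rule selects $M_2$, whose loss is asymptotically four times that of $M_1$. $\square$

## References

Arlot, S., Bach, F., 2009. Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Bai, Z.D., Silverstein, J.W., 2010. Spectral Analysis of Large Dimensional Random Matrices, second ed. Springer, New York.

Benhenni, K., Girard, D., Louhichi, S., 2020. On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

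Choi, E., Hall, P., Rousson, V., 2000. Data sharpening methods for bias reduction in nonparametric regression. The Annals of Statistics 28, 1339–1355.

Dharmadhikari, S.W., Fabian, V., Jogdeo, K., 1968. Bounds on the moments of martingales. Annals of Mathematical Statistics 39, 1719–1723.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, second ed. Wiley, New York.

Li, K.C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. The Annals of Statistics 15, 958–975.

Mallows, C.L., 1973. Some comments on $C_p$. Technometrics 15, 661–675.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. The Annals of Probability 22, 1679–1706.

Pleis, J., Rößler, A., 2020. A note on some martingale inequalities. arXiv:2006.16048.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability 22, 146–163.

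Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and its Applications 5, 302–305.

Yao, F., Lee, T.C.M., 2009. Automatic and asymptotically optimal data sharpening for nonparametric regression. Journal of Statistical Planning and Inference 139.

Ziemann, I., 2025. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.
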